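\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks]{hyperref}

\newcommand{\bX}{{\boldsymbol X}}
\newcommand{\bY}{{\boldsymbol Y}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bT}{{\boldsymbol T}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bg}{{\boldsymbol g}}
\newcommand{\be}{{\boldsymbol e}}
\newcommand{\beps}{{\boldsymbol\varepsilon}}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\bDelta}{{\boldsymbol\Delta}}
\newcommand{\veps}{\varepsilon}
\newcommand{\sX}{\mathsf X}
\newcommand{\sY}{\mathsf Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\Prob}{\mathbf P}
\newcommand{\Ex}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\TE}{\mathcal T_{Y\to X}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}

\begin{document}

\title{A Cyclotomic Detection Limit for Transfer Entropy\\ in Gaussian Autoregressions with a Digital Source}
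\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The likelihood theory of transfer entropy models only the target process and leaves the source almost arbitrary. We determine what this freedom costs when a test must hold its level for all stationary ergodic sources at once. The target is a stable scalar Gaussian autoregression with a fixed number $k$ of lags, and the source takes finitely many values, one of them zero. At sample size $n$, the worst-case critical value of the likelihood ratio (Granger causality) statistic is $2D\log\log n+k\log\log\log n+O(1)$. If the source values are integers, $D$ is the least $r$ for which the $r$ cyclotomic polynomials of lowest degree have total degree at least $k$, and grows like $1.97\sqrt k$. The same constant limits every test: a mixture of feedback-free processes, each with transfer entropy $(D-o(1))(\log\log n)/n$, is asymptotically indistinguishable from a process with none. The likelihood ratio test attains this limit when transfer is measured by the in-sample non-centrality. In contrast, the worst-case critical value is bounded for jointly Gaussian processes, and infinite for general real-valued sources when $k\ge2$.
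\end{abstract}

Schreiber's transfer entropy (TE) \cite{Schreiber} is a standard means of deciding from data whether one process drives another. For Gaussian processes it is half the Granger causality \cite{Geweke,BBS}. In \cite{BB}, Barnett and Bossomaier placed its estimation in a likelihood framework and obtained a $\chi^2$ null distribution. A distinctive feature of their approach is the \emph{partial model}: only the conditional law of the target is specified. The source need be neither Gaussian nor Markov, and it may respond to the target, subject only to stationarity and ergodicity. Their theorem, like later limit laws for related estimators \cite{KS,GB}, concerns one fixed process as the sample grows. But an analyst who declines to model the source needs a test that is valid for all sources at the sample size in hand. This Letter finds the critical value of such a test, and the limit on its sensitivity, for the linear autoregressive partial model of \cite{BB} with a finite-valued source, such as a spike train or a digitised signal.

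The answer depends on the arithmetic of the source values. With $k$ lags and $n$ observations the critical value is $2D\log\log n+k\log\log\log n+O(1)$ (Theorem~\ref{th:crit}), and the detection limit for any test is $D(\log\log n)/n$ (Theorem~\ref{th:det}). For integer values $D$ is a count of cyclotomic polynomials, of order $\sqrt k$ (Proposition~\ref{pr:cyc}). The $k$ degrees of freedom of the $\chi^2$ law appear only at second order.

The closest earlier work concerns regression with adaptively chosen covariates. That optional stopping produces an iterated logarithm is classical \cite{DE}, as is a lower bound of this type for sequential tests \cite{Farrell}. For bounded covariates there are upper bounds of order $\log n$ for regularised or well-conditioned designs \cite{LW,PKL}, and a logarithmic loss is unavoidable in general \cite{Lattimore,Khamaru}; without regularisation the statistic can grow linearly in $n$ \cite{CQRZ}. For finitely many covariate values, \cite{KK} gives an upper bound with one iterated logarithm per value, which here would mean a coefficient exponential in $k$. In these results the covariate may be chosen freely at each step. Ours is a sliding window on a single sequence, and it is this constraint that determines $D$.

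We begin with notation. Write $\bX^k_t=(X_{t-k},\ldots,X_{t-1})$, and likewise for other sequences, and let $\cF_t$ be the history of the scalar processes $\bX,\bY$ up to time $t$. The TE is the conditional mutual information $\TE=I(X_t;\bY^k_t\,|\,\bX^k_t)$. The partial model is
\begin{equation}
X_t=A\cdot\bX^k_t+B\cdot\bY^k_t+\veps_t\,, \label{eq:model}
\end{equation}
where $\veps_t$ is centred Gaussian and independent of $\cF_{t-1}$; by a choice of units its variance is $1$. We fix $k$, a stable coefficient vector $A$, an arbitrary positive bound on $|B|$, and a finite alphabet $S_Y\subset\R$ containing $0$ and at least one other value. Let $\cP$ be the class of stationary ergodic processes satisfying \eqref{eq:model} with $Y_t\in S_Y$. The null class $\cP_0$ is given by $B=0$, and on it $\TE=0$. Constants $C$ may change from line to line, but depend neither on $n$ nor on the process. \emph{The symbols $O_P$ and $o_P$ are likewise uniform over the class under discussion}, as $n\to\infty$. We put $\ell=\log\log n$, and order symmetric matrices as quadratic forms.

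Given observations at times $1,\ldots,n$, sums over $t$ run from $k+1$ to $n$. Let $\sX,\sY$ be the matrices with rows $\bX^k_t,\bY^k_t$, and let $\beps=(\veps_t)$. If $R_0$ and $R_1$ are the residual sums of squares from regressing $X_t$ on $\bX^k_t$ and on $(\bX^k_t,\bY^k_t)$ respectively, the likelihood ratio statistic is
\begin{equation}
G_n=(n-k)\log(R_0/R_1)\,.
\end{equation}
This is $2(n-k)$ times the TE estimator of \cite{BB}, where it is referred to $\chi^2(k)$. We study the \emph{worst-case critical value}
\begin{equation}
c_n(\alpha)=\inf\Big\{c:\ \sup_{\cP_0}\Prob(G_n>c)\le\alpha\Big\}\,,\qquad 0<\alpha<1\,. \label{eq:crit}
\end{equation}

For a periodic sequence $\by$ with values in $S_Y$, let $L(\by)\subseteq\R^k$ be the span of its windows $\by^k_t$. We define the \emph{depth} $D$ to be the largest length of a list $\by^{(1)},\ldots,\by^{(D)}$ of such sequences for which
\begin{equation}
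L_1\supsetneq L_2\supsetneq\cdots\supsetneq L_D\supsetneq L_{D+1}=\{0\}\,,\qquad L_i=\sum_{j\ge i}L(\by^{(j)})\,. \label{eq:chain}
\end{equation}
Call a sequence a \emph{spike train of period $m$} if it takes a fixed non-zero value at the multiples of $m$ and vanishes elsewhere. A longest list has $L_1=\R^k$, since otherwise a spike train of period $k$ could be put at its head.

Our first step is to show that the target history is never close to collinear with a function of the source history. Put
\[
\kappa=\inf_{|a|=1}\ \inf_{g:S_Y^k\to\R}\ \frac1n\sum_t\big(a\cdot\bX^k_t-g(\bY^k_t)\big)^2.
\]
Since $A$ is stable and $B\cdot\bY^k_t$ is bounded, $\Ex X_t^4\le C$ on $\cP$. By Markov's inequality we may choose an integer $K$ so that, with probability as near $1$ as we please, at least three quarters of the points $\bX^k_t$ lie in $[-K,K]^k$. Divide this region into cubes of small side $\omega$. The density of $\veps_t$ is less than $1$, so by successive conditioning $\bX^k_t$ falls in a given cube with probability at most $\omega^k$, given $\cF_{t-k-1}$. The indicators of these events, less their conditional means, are uncorrelated at lags $\ge k$. By Chebyshev's inequality, with probability $1-o(1)$ no cube holds more than $2\omega^kn$ points. A slab $\{x:|a\cdot x-c|\le\omega\}$ with $|a|=1$ meets at most $C(K/\omega)^{k-1}$ cubes. Hence if $\omega$ is small enough, any $|S_Y|^k$ slabs together hold at most a quarter of the points within the region. Whatever $a$ and $g$, half of the terms defining $\kappa$ then exceed $\omega^2$. Adding two immediate second moment bounds, we have

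\begin{prop}\label{pr:kappa}
On $\cP$, $\ 1/\kappa=O_P(1)$, $\ \|\sX\|=O_P(\sqrt n)$ and $|\sX^\top\beps|=O_P(\sqrt n)$. \qed
\end{prop}

Next we bound the part of the residual that the source appears to explain. Let
\[
S=\sY^\top\beps\,,\qquad V=\sY^\top\sY\,,\qquad Q=S^\top V^+S=|\Pi\beps|^2,
\]
where $V^+$ is the pseudo-inverse and $\Pi$ projects orthogonally onto the column space of $\sY$. For each $\theta$, $\exp(\theta\cdot S-\frac12\theta^\top V\theta)$ has mean $1$ given $\cF_k$. Averaging over $\theta\sim\mathcal N(0,H^{-1})$ gives the standard mixture identity \cite{PKL}
\begin{equation}
\Ex\bigg[\Big(\frac{\det H}{\det(H+V)}\Big)^{1/2}\exp\Big(\tfrac12S^\top(H+V)^{-1}S\Big)\bigg]=1 \label{eq:mix}
\end{equation}
for any positive-definite $\cF_k$-measurable $H$. We shall apply it to a short list of matrices, one of which is always comparable to $I+V$.

The windows $\bY^k_t$ trace a walk on the de Bruijn graph with vertex set $S_Y^k$. Removing loops as they close decomposes the walk into simple cycles and a path without repeated vertices. The vertices of a cycle $\gamma$ are the windows of a periodic sequence, and they span the range of $V_\gamma=\sum_{w\in\gamma}ww^\top$. If $\gamma$ is removed $n_\gamma$ times, then
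\[
0\le V-\sum_\gamma n_\gamma V_\gamma\le CI\,.
\]
Go through the cycles with $n_\gamma\ge1$ in decreasing order of $n_\gamma$, and keep a cycle only if it enlarges the span of those already kept. By \eqref{eq:chain}, at most $D$ are kept. If $\gamma$ is discarded then $V_\gamma\le C\sum V_{\gamma'}$, summed over the cycles kept before it; one constant serves throughout because the graph has finitely many simple cycles. The ordering then gives $n_\gamma V_\gamma\le C\sum n_{\gamma'}V_{\gamma'}$. Thus
\[
H=I+\sum_{\gamma\text{ kept}}2^{\lfloor\log_2n_\gamma\rfloor}V_\gamma\quad\text{satisfies}\quad H\le I+V\le CH\,,
\]
and $H$ belongs to a deterministic list of at most $C(\log n)^D$ matrices. Sum \eqref{eq:mix} over the list, with $H/\ell$ in place of $H$, and apply Markov's inequality. For the realised $H$ this yields
\[
S^\top(V+H/\ell)^{-1}S\le2D\ell+k\log(1+C\ell)+O_P(1)\,.
\]
Now $S$ lies in the range of $V$. The non-zero eigenvalues of $V$ are at least $1/C$, because $V$ dominates the sum of $ww^\top$ over the distinct observed windows, which has the same range and takes finitely many values. Since $H\le I+V$, the left-hand side is at least $Q/(1+C/\ell)$, and we have

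\begin{prop}\label{pr:upper}
On $\cP_0$, $\ Q\le2D\ell+k\log\ell+O_P(1)$. \qed
\end{prop}

To pass from $Q$ to $G_n$ we must account for the estimation of $A$. Let $n_w$ be the number of times $t$ with $\bY^k_t=w$. For observed windows $w,w'$ we claim
\begin{equation}
|w^\top V^+w'|\le C/\max(n_w,n_{w'})\,, \label{eq:hat}
\end{equation}
an instance of the boundedness of scaled projections \cite{Stewart}. We may assume $V\neq0$, and work in orthonormal coordinates on its range, of dimension $r$. For a set $J$ of observed windows put $n_J=\prod_{u\in J}n_u$. Cramer's rule and the Cauchy--Binet formula give
\[
w^\top V^+w'=\frac{\sum_{|J|=r-1}n_J\det(J,w)\det(J,w')}{\sum_{|J|=r}n_J\det(J)^2}\,.
\]
The determinants take finitely many absolute values. So $n_w$ times a non-zero term of the numerator is at most $C$ times the term $J\cup\{w\}$ of the denominator in absolute value. The same holds for $w'$, which proves \eqref{eq:hat}. We use it in the expansion
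\begin{equation}
\sX^\top\Pi\beps=\sum_{w,w'}\Big(\sum_{t:\,\bY^k_t=w}\bX^k_t\Big)\,\big(w^\top V^+w'\big)\,\Big(\sum_{t:\,\bY^k_t=w'}\veps_t\Big)\,. \label{eq:cross}
\end{equation}
The first factor is $n_w^{3/4}O_P(n^{1/4})$ by H\"older's inequality. The second is at most $Cn_w^{-3/4}n_{w'}^{-1/4}$ in size. The third is the final value of a martingale. By Doob's inequality, the probability that this martingale exceeds $K(2^jn)^{1/4}$ in size by the $2^j$th occurrence of $w'$ is at most $K^{-2}(2^j/n)^{1/2}$. Summing over $2^j\le2n$ shows that the third factor is $n_{w'}^{1/4}O_P(n^{1/4})$. Thus \eqref{eq:cross} is $O_P(\sqrt n)$. On $\cP_0$, least squares algebra and Proposition~\ref{pr:kappa} now give
\[
0\le|\beps|^2-R_0\le\frac{|\sX^\top\beps|^2}{n\kappa}=O_P(1)\,,\qquad
0\le|\beps|^2-Q-R_1\le\frac{|\sX^\top(I-\Pi)\beps|^2}{n\kappa}=O_P(1)\,.
\]
Since $|\beps|^2=n+O_P(\sqrt n)$ and $Q=O_P(\ell)$, expanding the logarithm yields

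\begin{prop}\label{pr:GQ}
On $\cP_0$, $\ G_n=Q+O_P(1)$. \qed
\end{prop}

Both of our lower bounds use sources that emit \emph{bursts}. Fix a list as in \eqref{eq:chain}, a common period $q$ of its members, and $\delta\in(0,1)$. Put
\[
N=\lfloor n^{\delta/(4D+2)}\rfloor\,,\qquad h_i=q\lfloor n^{1-\delta}\rfloor N^{2i}\,.
\]
A burst consists of phases $i=1,\ldots,D$, in that order. In phase $i$ the source emits the first $k+T_ih_i$ terms of $\by^{(i)}$, where $1\le T_i\le N$. We call the last $T_ih_i$ times of the phase \emph{scored}, and group them in $T_i$ blocks of length $h_i$. At a scored time, $\bY^k_t$ is a window of $\by^{(i)}$. After each block the source decides whether to end the phase, using the residuals so far in that phase and possibly an independent uniform variable. Between bursts $Y_t=0$. Bursts start at the points of a \emph{clock}: a stationary renewal process, independent of the residuals and the uniform variables, whose gaps are $n$ or $n+1$ with equal probability.

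With $\bX$ the stationary solution of \eqref{eq:model}, the joint process is a factor of the product of an iid sequence and an aperiodic renewal process. It is therefore stationary and ergodic, and $\veps_t$ is independent of $\cF_{t-1}$. A burst lasts at most $Cn^{1-\delta/2}$ steps. So with probability $1-o(1)$ the clock is \emph{good}, in the following sense: whatever the phase lengths, one burst and the $k$ times following it lie within $(k,n]$, and no other burst meets $[1,n]$. At most $(D+1)k$ unscored times in the sample then have $\bY^k_t\ne0$.

Let $d_i=\dim(L_i\cap L_{i+1}^\perp)$, so that $\sum_id_i=k$. The average of $(\theta\cdot w)^2$ over the windows $w$ in one period of $\by^{(i)}$ is a quadratic form in $\theta$. It is positive-definite on $L_i\cap L_{i+1}^\perp$, because $L_i=L(\by^{(i)})+L_{i+1}$. Let the columns of $U_i$ be a basis of this subspace, orthonormal for the form. Given the clock and the earlier phases, the successive block sums $h_i^{-1/2}\sum U_i^\top\bY^k_t\veps_t$ that would arise if phase $i$ were continued are iid standard Gaussian vectors in $\R^{d_i}$. Let $Z_{i,T}$ be the sum of the first $T$ of them, divided by $\sqrt T$.

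Suppose the clock is good. For any vectors $z_i\in\R^{d_i}$ put
\begin{equation}
\theta_i=\frac{U_iz_i}{\sqrt{T_ih_i}}\,,\qquad\theta=\sum_i\theta_i\,,\qquad\sY\theta=\bv+\bDelta\,, \label{eq:theta}
\end{equation}
where $v_t=\theta_i\cdot\bY^k_t$ at the scored times of phase $i$, and $v_t=0$ at unscored times. The vector $\theta_i$ is orthogonal to $L_{i+1}$, and so to every scored window of a later phase. It thus contributes to $\bDelta$ only at unscored times and in earlier phases, which together contain at most $Ch_i/N$ non-zero windows. Consequently
\begin{equation}
|\bv|^2=\sum_i|z_i|^2\,,\qquad\bv\cdot\beps=\sum_iz_i\cdot Z_{i,T_i}\,,\qquad|\bDelta|\le C|\bv|/\sqrt N\,. \label{eq:v}
\end{equation}
In words, each phase leaves its mark on the fit in directions which later phases do not disturb, and which earlier phases were too short to affect.

\begin{theo}\label{th:crit}
For every $\alpha\in(0,1)$,
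\[
c_n(\alpha)=2D\log\log n+k\log\log\log n+O(1)\qquad\text{as }n\to\infty\,.
\]
In particular, at any fixed nominal level the largest false positive probability of the $\chi^2(k)$ test over $\cP_0$ tends to $1$.
\end{theo}

\noindent The upper bound is given by Propositions~\ref{pr:upper} and~\ref{pr:GQ}. For the lower bound we use the multivariate Darling--Erd\H os theorem (\cite{Horvath}; see also \cite[Eq.~(2.1)]{DiE}). It states that if $\sqrt T\,Z_T$ are the partial sums of iid standard Gaussian vectors in $\R^d$, then
\[
\sqrt{2\log\log N}\,\max_{T\le N}|Z_T|-2\log\log N-\tfrac d2\log\log\log N
\]
converges in distribution. As $\log\log N=\ell+O(1)$, we get $\max_{T\le N}|Z_{i,T}|^2=2\ell+d_i\log\ell+O_P(1)$.

Take $B=0$, and let phase $i$ end at the first $T$ with $|Z_{i,T}|^2\ge2\ell+d_i\log\ell-K$, or at $T=N$ if there is none. If $K$ is large then, for all large $n$, the clock is good and all $D$ thresholds are reached with probability as near $1$ as we please. Put $z_i=Z_{i,T_i}$ in \eqref{eq:theta}, so that on this event
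\[
\bv\cdot\beps=|\bv|^2\ge2D\ell+k\log\ell-DK\,.
\]
We have $\bDelta\cdot\beps=\sum_i\theta_i\cdot\Xi_i$, where $\Xi_i$ is the sum of $\bY^k_t\veps_t$ over the unscored times and the scored times of phases before $i$. Given the clock, this is a martingale sum with $\Ex|\Xi_i|^2\le Ch_i/N$. Since $|\theta_i|\le C|\bv|/\sqrt{h_i}$, we get $\bDelta\cdot\beps=|\bv|\,O_P(N^{-1/2})$. Hence
\[
\sqrt Q\ \ge\ \frac{(\sY\theta)\cdot\beps}{|\sY\theta|}\ \ge\ \frac{|\bv|-O_P(N^{-1/2})}{1+CN^{-1/2}}\,,
\]
so that $Q\ge2D\ell+k\log\ell-DK-o_P(1)$ on the same event. Proposition~\ref{pr:GQ} completes the proof. \qed

\medskip
One might hope to escape Theorem~\ref{th:crit} with another statistic, or with surrogate data. The next result shows that the leading term is a property of the testing problem itself. Ergodicity alone does not ensure that a coupling is active during the period observed, so we also need an in-sample measure of transfer. We use the usual regression \emph{non-centrality}
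\begin{equation}
\lambda_n=\min_a|\bmu-\sX a|^2\,,\qquad\bmu=\sY B\,,
\end{equation}
which plays the part of the parameter $2(n-k)\TE$ in \cite{BB}. Our lower bound holds for both measures.

\begin{theo}\label{th:det}
Let $\eta_n\to0$ and $\eta_n\sqrt\ell\to\infty$.
\begin{itemize}
\item[(a)] For all large $n$ there are a process in $\cP_0$ and a finite family $\mathcal A_n\subset\cP$ with the following properties. In every member of $\mathcal A_n$ the source is independent of the residual process, and
\[
2n\TE=2(1-\eta_n)D\ell+o(1)\,,\qquad\lambda_n=2(1-\eta_n)D\ell+o_P(1)\,,
\]
uniformly over $\mathcal A_n$. Yet the total variation distance between the law of the sample under the null process and its average law over $\mathcal A_n$ tends to $0$. Hence any test of level $\alpha$ on $\cP_0$ has power at most $\alpha+o(1)$ against some member of $\mathcal A_n$.
\item[(b)] The test which rejects when $G_n>2D\ell+(k+1)\log\ell$ has size tending to $0$ on $\cP_0$, and
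\[
\sup_{\cP}\ \Prob\big(\lambda_n\ge2(1+\eta_n)D\ell\text{ and the test does not reject}\big)\to0\,.
\]
\end{itemize}
\end{theo}

\noindent For (a), put $z=\sqrt{2(1-\eta_n)\ell}$. Let $\cG$ be the set of powers of $\lceil\ell^4\rceil$ in $[1,N]$; its size $M$ is at least $e^\ell/(C\log\ell)$. The family $\mathcal A_n$ has one member for each $\bT=(T_1,\ldots,T_D)\in\cG^D$. In this member every burst has the fixed phase lengths $\bT$, and $B$ is the vector $\theta$ of \eqref{eq:theta} with $z_i=(z,0,\ldots,0)$ for all $i$. Then $B\to0$, and by \eqref{eq:v} we have $|\bv|^2=Dz^2$, $|\bDelta|\to0$ and $|\bv+\bDelta|^2=Dz^2+o(1)$. Given the whole of $\bY$, the vector $\bX^k_t$ is Gaussian with mean of norm at most $C|B|$. Its covariance is the non-singular matrix $\Gamma$ that it has when $B=0$.

We first compute the two measures of transfer. On a good clock $\bmu=\bv+\bDelta$, and
\[
0\le|\bmu|^2-\lambda_n\le\frac{|\sX^\top\bmu|^2}{n\kappa}\le\frac{|\bmu|^2}{n\kappa}\sum_{t:\,\mu_t\ne0}|\bX^k_t|^2=O_P(\ell n^{-\delta/2})\,,
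\]
which gives the stated value of $\lambda_n$. For the TE, let $\mathcal K$ be the Kullback--Leibler divergence of the law of $\mu_t+\veps_t$ given $\bX^k_t$ from $\mathcal N(0,1)$. Then
\[
\TE=\tfrac12\Ex\mu_t^2-\Ex\mathcal K\,,\qquad\Ex\mu_t^2=|\bv+\bDelta|^2/(n+\tfrac12)\,.
\]
Let $\mu_t'$ be a conditionally independent copy of $\mu_t$ given $\bX^k_t$, and put $\pi=\Prob(\mu_t\ne0\,|\,\bX^k_t)$. For large $n$ we have $|\mu_t|\le1$, so bounding $\mathcal K$ by the $\chi^2$ divergence gives
\[
\mathcal K\le\Ex\big(e^{\mu_t\mu_t'}-1\,\big|\,\bX^k_t\big)\le2\big[\Ex\big(|\mu_t|\,\big|\,\bX^k_t\big)\big]^2\le2\pi\,\Ex\big(\mu_t^2\,\big|\,\bX^k_t\big)\,.
\]
The likelihood ratio between any two of the conditional laws of $\bX^k_t$ given $\bY$ has bounded second moment. By Cauchy--Schwarz and $\pi^2\le\pi$, it follows that $\Ex(\pi|\bY=\by)^2\le C\,\Ex(\pi|\bY=\by')$ for all $\by,\by'$. Averaging over $\by'$ gives $\Ex(\pi|\bY)^2\le C\,\Prob(\mu_t\ne0)\le Cn^{-\delta/2}$. Hence $\Ex\mathcal K\le2\Ex(\mu_t^2\pi)\le Cn^{-\delta/4}\Ex\mu_t^2$, and $2n\TE=Dz^2+o(1)$.

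We now construct a null source that imitates the mixture. Let $\be$ have entries $e_t=X_t-A\cdot\bX^k_t$, so that $\be=\beps$ under the null. Let $\xi_{i,T}$ be the first coordinate of $Z_{i,T}$, computed from $\be$ in place of $\beps$, and put
\[
\Lambda_{i,T}=\exp(z\xi_{i,T}-z^2/2)\,,\qquad\bar\Lambda_i=\frac1M\sum_{T\in\cG}\Lambda_{i,T}\,.
\]
At the start of phase $i$ the null source draws a uniform variable on $[0,1]$. It ends the phase at the first $T\in\cG$ at which the running sum of the $\Lambda_{i,T}/M$ reaches that variable, or at $\max\cG$ if there is none. Let $p_{i,T}$ be the probability of ending at $T$, given $\be$, the clock and the earlier phase lengths. Like $\Lambda_{i,T}$, it depends only on the first $T$ blocks of the phase. If $\bar\Lambda_i\ge1$ then $p_{i,T}\le\Lambda_{i,T}/M$ for all $T$, and otherwise the reverse inequality holds for all $T$. Since the $p_{i,T}$ sum to $1$,
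\begin{equation}
\sum_{T\in\cG}|p_{i,T}-\Lambda_{i,T}/M|=|\bar\Lambda_i-1|\,. \label{eq:stop}
\end{equation}

The clock has the same law in all these processes, so we may fix a good one. The sample is then the same function of $(X_1,\ldots,X_k)$, $\bT$ and $\be$ under the null and under the mixture. Under the null, $(X_1,\ldots,X_k)$ is $\mathcal N(0,\Gamma)$ and independent of $(\bT,\be)$. Under member $\bT$ of $\mathcal A_n$, it is Gaussian with covariance $\Gamma$ and mean $o(1)$, and independent of $\be\sim\mathcal N(\bv+\bDelta,I)$. Replacing that mean and $\bDelta$ by zero changes the law by $o(1)$ in total variation. After this replacement, the densities of $(\bT,\be)$ with respect to counting measure times $\mathcal N(0,I)$ are
\[
\prod_ip_{i,T_i}\quad\text{(null)}\,,\qquad\prod_i\frac{\Lambda_{i,T_i}}M\quad\text{(mixture)}\,.
\]
Take expectations under $\be\sim\mathcal N(0,I)$. For fixed $\bT$, the pairs $(p_{i,T_i},\Lambda_{i,T_i})$ depend on disjoint sets of times and so are independent, and the law of the $i$th depends only on $T_i$. Also $\sum_T\Ex p_{i,T}=\sum_T\Ex\Lambda_{i,T}/M=1$. Exchanging the factors one at a time and using \eqref{eq:stop}, we see that the $L^1$ distance between the two densities is at most $D\,\Ex|\bar\Lambda_1-1|$.

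To show that this tends to zero we use a truncated second moment, as is usual in minimax detection \cite{IS}. Drop the index $i$. Put $K=(\sqrt{2\ell}-z)/2$, which tends to infinity, and let $\Lambda_T'=\Lambda_T\mathbf 1\{\xi_T\le z+K\}$. Then $\Ex\Lambda'_T=\Prob(\xi_T\le K)\to1$, and
\[
\Ex(\Lambda'_T)^2\le e^{z^2/2+zK}\le e^{(\sqrt{2\ell}-K)^2/2}\le e^{\ell-K\sqrt\ell}=o(M)\,.
\]
For $T<T'$ in $\cG$ the correlation of $\xi_T$ and $\xi_{T'}$ is $\sqrt{T/T'}\le\ell^{-2}$, so that $\Ex\Lambda'_T\Lambda'_{T'}\le\Ex\Lambda_T\Lambda_{T'}\le e^{z^2/\ell^2}\to1$. The average of the $\Lambda'_T$ therefore tends to $1$ in $L^2$. Since $\Ex|\Lambda_T-\Lambda'_T|\to0$, we get $\Ex|\bar\Lambda-1|\to0$, and (a) is proved.

In (b), the statement on size follows from Propositions~\ref{pr:upper} and~\ref{pr:GQ}. For the rest, note that $R_1\le|\beps|^2$ and $R_0=\min|\beps+\bg|^2$, the minimum being over the vectors $\bg=\bmu-\sX a$. For each of these $|\bg|^2\ge n\kappa|a|^2$. By Proposition~\ref{pr:kappa}, both $|\bmu|$ and $|\beps\cdot\sX a|$ are therefore at most $O_P(1)|\bg|$, simultaneously for all $a$. Take $\tau=\ell^{-1/2}$. The variable $\exp(-2\tau\,\beps\cdot\bmu-2\tau^2|\bmu|^2)$ has mean $1$, so $-\beps\cdot\bmu\le\tau|\bmu|^2+O_P(1/\tau)$. Using $|\bg|\le\tau|\bg|^2+1/\tau$ we obtain, for all $a$,
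\[
|\beps+\bg|^2-|\beps|^2\ge\big(1-O_P(\tau)\big)|\bg|^2-O_P(1/\tau)\,.
\]
Now $|\bg|^2\ge\lambda_n$. On the event $\lambda_n\ge2(1+\eta_n)D\ell$ it follows that
\[
G_n\ge(n-k)\log\big(R_0/|\beps|^2\big)\ge2D\ell+2D\eta_n\ell-O_P(\sqrt\ell)\,.
\]
Since $\eta_n\ell/\sqrt\ell\to\infty$, the right-hand side exceeds the threshold with probability tending to $1$. \qed

\medskip
For an integer alphabet the depth can be found exactly. Write a periodic sequence as $y_t=\sum_\omega c_\omega\omega^t$, summed over roots of unity, and call $\{\omega:c_\omega\ne0\}$ its spectrum. By Fourier inversion, the complex span of its windows is the span of the vectors $(1,\omega,\ldots,\omega^{k-1})$ with $\omega$ in the spectrum. Any $k$ such vectors are independent. So a sum of spaces $L(\by)$ has dimension $\min(k,s)$, where $s$ is the size of the union of the spectra; this is the familiar criterion for persistent excitation \cite{Ljung}. If $\by$ is integer-valued, then $c_\omega$ is a rational polynomial evaluated at $\omega^{-1}$. Cyclotomic polynomials are irreducible over the rationals, so for each $m$ the spectrum contains all or none of the $\varphi(m)$ primitive $m$th roots of unity, where $\varphi$ is Euler's function.

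List the positive integers as $m_1,m_2,\ldots$ in increasing order of $\varphi(m)$, breaking ties by size:
\[
1,\ 2,\ 3,\ 4,\ 6,\ 5,\ 8,\ 10,\ 12,\ 7,\ 9,\ 14,\ 18,\ \ldots
\]
Each strict inclusion in \eqref{eq:chain} requires a new order $m$. Thus $L_2$ involves at least $D-1$ orders, and since $\dim L_2<k$ we have $\varphi(m_1)+\cdots+\varphi(m_{D-1})<k$. Conversely, the spectrum of a spike train of period $m$ consists of all $m$th roots of unity, and every proper divisor of $m_j$ precedes it in the list. The spike trains of periods $m_1,\ldots,m_j$ therefore span a space of dimension $\min\big(k,\varphi(m_1)+\cdots+\varphi(m_j)\big)$, which increases strictly until it reaches $k$. Lastly, $\#\{m:\varphi(m)\le x\}\sim\beta x$ with $\beta=\zeta(2)\zeta(3)/\zeta(6)$ \cite{Bateman}, so that $\varphi(m_j)\sim j/\beta$; similar counts are used to bound the number of cyclotomic factors of a polynomial \cite{PV}. We have proved

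\begin{prop}\label{pr:cyc}
If $S_Y\subset\mathbb Z$, then, whatever the size of the alphabet,
\[
D=\min\{r:\varphi(m_1)+\cdots+\varphi(m_r)\ge k\}\,,
\]
and $D/\sqrt k\to\sqrt{2\zeta(2)\zeta(3)/\zeta(6)}=1.97\ldots$ as $k\to\infty$. \qed
\end{prop}

\noindent The first values are as follows.
\begin{center}
\begin{tabular}{c|cccccccccc}
$k$&1&2&3--4&5--6&7--8&9--12&13--16&17--20&21--24&25--30\\\hline
$D$&1&2&3&4&5&6&7&8&9&10
\end{tabular}
\end{center}
The hypothesis of integer values matters. If $k\ge2$ and $S_Y$ contains all the numbers $\cos(\pi j/k)$, the sequences $\cos(\pi jt/k)$ give spans of dimensions $1,2,4,6,\ldots$ up to $k$, so that $D\ge\lceil k/2\rceil+1$.

As an example, take a binary source and $k=2$. The source of Theorem~\ref{th:crit} emits $0101\ldots$ until the alternating sum of the target's residuals is unusually large. It then emits $1111\ldots$ until their plain sum is unusually large, and then falls silent. The target ignores it entirely, but the fit suggests that both $B_1-B_2$ and $B_1+B_2$ are non-zero, and $c_n(\alpha)=4\ell+2\log\ell+O(1)$. With $k=20$ the source runs through spike trains of periods $10,8,5,6,4,3,2,1$, and $c_n(\alpha)=16\ell+20\log\ell+O(1)$.

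For real-valued sources, two quite different behaviours occur. The first shows that the divergence in Theorem~\ref{th:crit} cannot arise in the jointly Gaussian setting of \cite{BBS}, however persistent the source. The second is a version, for stationary lagged regressors, of the overfitting phenomenon found in \cite{CQRZ}.

\begin{theo}\label{th:ends}
In \eqref{eq:crit}, replace the requirement $Y_t\in S_Y$ by one of the following.
\begin{itemize}
\item[(a)] $(\bX,\bY)$ is jointly Gaussian. Then $c_n(\alpha)=O(1)$ as $n\to\infty$.
\item[(b)] $Y_t\in[0,1]$. Then $c_n(\alpha)=\infty$ whenever $k\ge2$ and $n>3k$.
\end{itemize}
\end{theo}

\noindent For (a), let $W_t=(\bX^k_t,\bY^k_t)$, and consider the sum of $W_tW_t^\top$ over $T$ consecutive times. Let $s_j(T)$ be the lower median of its $j$th largest eigenvalue; this is non-decreasing in $T$ and non-increasing in $j$. The $j$th elementary symmetric function of the eigenvalues is within a constant factor of the product of the $j$ largest. It is also a non-negative polynomial of degree at most $4k$ in Gaussian variables. The Carbery--Wright inequality \cite{CW} states that a non-zero polynomial $f$ of degree at most $d$, in any number of independent standard Gaussians, satisfies $\Prob\big(|f|\le x(\Ex f^2)^{1/2}\big)\le Cd\,x^{1/d}$. Together with Markov's inequality, this places each symmetric function within a constant factor of its mean, with probability as near $1$ as we please. Taking ratios, each eigenvalue is likewise within a constant factor of its median. The factors depend only on $k$ and the probability required.

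Put $F_T(u)=\prod_j(1+us_j(T))$ for $u>0$. For the sums $V_1,V_2,V_3$ over three adjacent stretches of length $T$, submodularity of $\log\det$ gives
\[
\det(I+uV_2)\det\big(I+u(V_1+V_2+V_3)\big)\le\det\big(I+u(V_1+V_2)\big)\det\big(I+u(V_2+V_3)\big)\,.
\]
By stationarity, with positive probability the eigenvalues of all four sums are comparable to the corresponding medians. Hence $F_T(u)F_{3T}(u)\le CF_{2T}(u)^2$ for all $u$. We deduce, by induction on $j$, that $s_j(3T)\le Cs_j(T)$ for all $T$ above a bound depending only on $k$. The inductive hypothesis lets us cancel the factors with index below $j$, leaving
\[
1+us_j(3T)\le C\big(1+us_j(2T)\big)^{4k}.
\]
Taking $u=1/s_j(2T)$, or $u\to\infty$ if $s_j(2T)=0$, gives $s_j(3T)\le Cs_j(2T)$. By monotonicity $s_j(\lceil1.4T\rceil)\le Cs_j(T)$ for large $T$, and four iterations complete the induction.

Now redefine $S=\sum_tW_t\veps_t$ and $V=\sum_tW_tW_t^\top$, and let $V_0$ be the sum of $W_tW_t^\top$ over the preceding $n-k$ times. Put $H_0=I/u+V_0$, $H_1=I/u+V$ and $H=H_0+V$. We have just shown that $\det H/\det H_0$ and $\det H/\det H_1$ are $O_P(1)$, uniformly in $u$. Identity \eqref{eq:mix} holds for any predictable regressors, and applied to $H_0$ it gives $S^\top H^{-1}S=O_P(1)$. Since $H_1\le H$, we have $H\le(\det H/\det H_1)H_1$, and so $S^\top H_1^{-1}S=O_P(1)$ uniformly in $u$. As $u\to\infty$ this increases to $S^\top V^+S=|\beps|^2-R_1$, which is therefore $O_P(1)$. Since $R_0\le|\beps|^2$, we conclude that $G_n=O_P(1)$.

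For (b), let $\tilde\veps_t$ be $\veps_t$ clipped to $[-K,K]$, and let $b\ge2$. Cut time into frames of length $J$, with an independent uniform offset. Within each frame, indexed by $1,\ldots,J$, put $Y_1=K$, $\rho_2=b+2$ and
\[
Y_r=\rho_rY_{r-1}\quad(r\ge2)\,,\qquad\rho_r=\rho_{r-1}-\tilde\veps_r/Y_{r-2}\quad(r\ge3)\,.
\]
By induction $Y_r\ge Kb^{r-1}$ and $|\rho_r-\rho_2|\le2$. With $B=0$ this defines a stationary ergodic null process. Its source is positive and bounded, and rescaling it into $[0,1]$ leaves $G_n$ unchanged. For $r\ge3$,
\[
Y_{r-1}-\rho_JY_{r-2}=(\rho_{r-1}-\rho_J)Y_{r-2}=\sum_{s=r}^J\tilde\veps_s\frac{Y_{r-2}}{Y_{s-2}}\,,
\]
which differs from $\tilde\veps_r$ by at most $K/(b-1)$. If $J$ and $K$ are large then, with probability as near $1$ as we please, the sample lies in one frame and none of its residuals is clipped. In that case $R_1\le nK^2/(b-1)^2$. But $R_0$ is almost surely positive and does not depend on the source, so (b) follows on letting $b\to\infty$. \qed

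\medskip
The processes in our lower bounds depend on $n$, so these results do not contradict the $\chi^2$ limit of \cite{BB} for a fixed process. They show that no sample size makes that limit reliable over the whole class it covers. The cause is not a shortage of data, since on a good clock the bursts give $\sY^\top\sY\ge n^{1-\delta}I/C$ with $\delta$ as small as we like. It is that the target is allowed to decide how long the source stays in each regime.

Our statements are asymptotic with $k$ fixed, and we have not evaluated the $O(1)$ term in Theorem~\ref{th:crit}. As $\log\log n$ grows so slowly, that term would be needed for a practical calibration. The best bound in Theorem~\ref{th:ends}a is also left open.

To summarise, for the linear partial model with a finite-valued source, the price of leaving the source unmodelled is one iterated logarithm for each step in the longest chain of periodic inputs. For integer values that number is a count of cyclotomic polynomials. No test valid for all stationary ergodic sources pays less, and the log-likelihood ratio, once its threshold is corrected, pays no more to leading order.

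\end{document}
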